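# A Short Proof of the Asymptotic Properties of the Maximum Likelihood Estimator under Occasional State Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilch, Reich and Wilms (2024) state that maximum likelihood is consistent and asymptotically normal in a Markov model whose state is fully observed at bounded intervals. We give a short, self-contained proof for general state spaces and irregular observation patterns, with no rate of mixing. One variance bound for indicator functions supplies every law of large numbers that is needed, including the uniform ones. No ergodic theorem, central limit theorem or general theorem on extremum estimators is invoked. The argument applies to near-maximizers, so it also covers numerically approximated likelihoods without approximating their derivatives. We spell out the regularity conditions that the original statements leave implicit, and show by example that those statements are false when read literally.

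**Keywords:** maximum likelihood, occasionally observed states, uniform law of large numbers, approximate likelihood

## 1 Introduction

When some coordinates of a Markov process go unrecorded, the likelihood is an integral whose dimension grows with the sample. Gilch, Reich and Wilms (2024), henceforth GRW, observe that this integral factors at every date at which the whole state is seen. They use the factorization to justify the estimator of Gilch et al. (2025), which is computed by the recursive method of Reich (2018). Their main result is the consistency and asymptotic normality of the exact estimator (their Theorems 2 and 3). It rests on a law of large numbers (Theorem 1) and is then transferred to the approximate estimator (Theorems 4 and 5).

States that are never observed call for heavier tools. Douc et al. (2004) treat autoregressions with a hidden regime, and Douc et al. (2011) prove consistency for general hidden Markov models. Huang et al. (2026) study latent Markov models through an enlarged chain that contains the filter and its derivative. For occasionally observed states, the only proof known to us is that of GRW. It extracts the blocks of data that share a recurring observation pattern and applies the ergodic theorem to them. It then appeals to two theorems of Newey and McFadden (1994) and to a martingale central limit theorem. For the approximate estimator, it adds results of Griebel et al. (2019) and an error analysis of the numerical gradient and Hessian.

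We keep the factorization and replace the rest by three observations.

1. Averaging over blocks is a bounded linear operation on integrable functions, even those with values in a space of continuous functions. A *uniform* law of large numbers therefore needs checking only for indicators, where it is a one-line variance bound.
2. A likelihood ratio has conditional mean at most one. This single inequality shows that the score is both a martingale difference and square integrable. Its asymptotic normality then follows from the same law of large numbers.
3. Completing a square locates every near-maximizer of the likelihood, so the approximate estimator needs no theory of its own.

Beyond calculus and elementary integration and probability theory, we use only Lévy's continuity theorem.

One qualification is necessary. Read literally, Theorems 1–3 of GRW are false, as Appendix A.3 shows. Their argument presupposes that patterns have limiting frequencies, that expected loglikelihoods exist, that smoothness survives integration, and that pointwise limits are uniform. We state the first three requirements as hypotheses. We derive the fourth from domination conditions weaker than those customary for independent data (Newey and McFadden, 1994, Theorems 2.5 and 3.3). With these conditions made explicit, we obtain the conclusions of all five theorems under the same assumptions on the state space, the gaps and the serial dependence.

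The individual devices are classical. The variance bound is an easy case of the idea of Blum and Hanson (1960); see also Hansen (2019). Approximation by simple functions in a Banach space goes back to Mourier (1953), and the consistency argument to Wald (1949). The martingale treatment of Markov likelihoods follows Billingsley (1961), and the product in the proof of Lemma 2 is that of McLeish (1974). We complete the square as in van der Vaart (1998, proof of Theorem 5.23). Two of our counterexamples adapt the moving spike of Ferguson (1982). Our contribution is to reduce the present problem to these few steps.

Section 2 sets up the likelihood. Sections 3 and 4 state the results for the exact and the approximate estimator, numbered as in GRW. The Appendix contains the proofs and the counterexamples.

## 2 Markov models with occasional state observations

### 2.1 The likelihood in a one-dimensional example

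Suppose a scalar chain is seen at dates 1, 3, 4 and 6 only. Suppressing the parameter, its likelihood is

$$
P(w_1)\cdot\int P(\tilde w|w_1)P(w_3|\tilde w)\,d\tilde w\cdot P(w_4|w_3)\cdot\int P(\tilde w|w_4)P(w_6|\tilde w)\,d\tilde w .
$$

The second and fourth factors are the same function, evaluated on different stretches of data. If gaps are bounded, only finitely many such functions ever appear.

The dates at which a given function appears may be irregularly spaced. The corresponding stretches are then identically distributed but need not form a stationary sequence. Hence the ergodic theorem, used in Step 4 of GRW's proof of Theorem 1, does not apply directly. A variance bound is unaffected by the spacing.

### 2.2 The likelihood in the general model

Let $\{W_t\}_{t\ge1}$ be a Markov process on a Borel set $\mathcal S\subseteq\mathbb R^d$. It has initial density $g_1=P(w_1;\theta)$ and transition densities $g_t=P(w_t|w_{t-1};\theta)$, where $\theta\in\Theta\subseteq\mathbb R^p$. For discrete coordinates, read integrals as sums. Probabilities and expectations refer to the true parameter $\theta_0\in\Theta$.

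At date $t$ we observe the coordinates $W_{t,\tau_t}$, for a nonrandom set $\tau_t\subseteq\tau=\{1,\dots,d\}$. Call $t$ *complete* if $\tau_t=\tau$. The likelihood $L^T(\theta)$ is the integral of $\prod_{t\le T}g_t$ over the unobserved coordinates, and $\ell^T=\log L^T$.

Let $t_1<\dots<t_{S-1}$ be the complete dates before $T$, and set $t_0=0$, $t_S=T$ and $\tau_0=\emptyset$. Note that $S\le T$. The $k$-th *block* is $Z_k=(c_k,U_k,V_k)$, where

- $c_k=(\tau_{t_{k-1}},\dots,\tau_{t_k})$ is its *pattern*;
- $U_k=W_{t_{k-1}}$ is its initial state, taken to be empty for $k=1$;
- $V_k$ lists the observations at the dates $t_{k-1}<t\le t_k$.

Neither date 1 nor date $T$ has to be complete. Define

$$
q_\theta(Z_k)=\int\prod_{t=t_{k-1}+1}^{t_k}g_t\;d\tilde w, \tag{1}
$$

where $\tilde w$ collects the unobserved coordinates at these dates. Thus $q_\theta(c,u,\cdot)$ is the conditional density of the observations in a block with pattern $c$ and initial state $u$. Different blocks share no integration variable, so Tonelli's theorem gives the factorization of GRW, $L^T(\theta)=\prod_k q_\theta(Z_k)$. We write it as

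$$
\frac1T\ell^T(\theta)=A_T\log q_\theta,\qquad\text{where}\quad A_Th=\frac1T\sum_{k=1}^S h(Z_k). \tag{2}
$$

## 3 Large sample properties of the exact estimator

### 3.1 Assumptions and the law of large numbers

The first two assumptions are those of GRW.

**Assumption A1.** *For some $\bar T$, any $\bar T+1$ consecutive dates include a complete one.*

**Assumption A2.** *The process $\{W_t\}$ is strictly stationary. For all $k,l\ge0$ and all bounded measurable $f,g$,*

$$
\operatorname{Cov}\big(f(W_1,\dots,W_{1+k}),\,g(W_{1+j},\dots,W_{1+j+l})\big)\to0\qquad(j\to\infty).
$$

By A1, only finitely many patterns occur as $k$ and $T$ vary. By stationarity, all blocks with pattern $c$ have the same law $Q_c$. Let $\alpha_{c,T}\le 1$ be the number of such blocks divided by $T$, and put

$$
\mu=\sum_cQ_c,\qquad \nu_T=\sum_c\alpha_{c,T}Q_c .
$$

These are finite measures on the space of blocks. Writing $\mu h$ for $\int h\,d\mu$, we have

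$$
\mathbb E A_Th=\nu_Th\le\mu h\qquad\text{for all measurable }h\ge0. \tag{3}
$$

GRW define their limit function as a frequency-weighted sum of expected block loglikelihoods. The next assumption says that these frequencies and expectations exist.

**Assumption A3.** *(a) For each pattern $c$, $\alpha_{c,T}$ has a limit $\alpha_c$. (b) For each $\theta\in\Theta$, $\mu|\log q_\theta|<\infty$.*

Set

$$
\nu=\sum_c\alpha_cQ_c\le\mu,\qquad \ell(\theta)=\nu\log q_\theta .
$$

Our frequencies are per period, as the normalization by $T$ requires. Those of GRW are per block. The resulting functions differ by the positive factor $\lim S/T$, which affects neither the maximizer nor the non-singularity of the Hessian.

**Theorem 1.** *Under A1–A3, $T^{-1}\ell^T(\theta)\to\ell(\theta)$ in mean, and hence in probability, for every $\theta\in\Theta$.*

The proof is in Appendix A.2.1.

### 3.2 Consistency and asymptotic normality

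An estimator is a $\Theta$-valued measurable function $\hat\theta_T$ of the data. Its *deficit* is

$$
\sup_{\theta\in\Theta}\ell^T(\theta)-\ell^T(\hat\theta_T).
$$

The maximum likelihood estimator has deficit zero.

**Theorem 2.** *Let A1–A3 hold, and suppose that*

*(i) $\theta_0$ is the only maximizer of $\ell$;*

*(ii) $\Theta$ is compact;*

*(iii) $q_\theta(z)$ is continuous in $\theta$ for $\mu$-almost every $z$;*

*(iv) $\mu\big(\sup_{\theta\in\Theta}\log^+q_\theta\big)<\infty$.*

*Then every estimator with deficit $o_P(T)$ converges to $\theta_0$ in probability.*

The proof is in Appendix A.2.2.

**Theorem 3.** *In addition to the hypotheses of Theorem 2, suppose that*

*(i) $\Theta$ contains a closed ball $\mathcal N$ of positive radius centered at $\theta_0$;*

*(ii) $\log q_\theta(z)$ is twice continuously differentiable on $\mathcal N$ for $\mu$-almost every $z$;*

*(iii) $H=\nabla_{\theta\theta}\ell(\theta_0)$ is non-singular;*

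*(iv) $M=\sup_{\theta\in\mathcal N}\|\nabla_{\theta\theta}\log q_\theta\|$ satisfies $\mu M<\infty$.*

*Let $s=\nabla_\theta\log q_\theta|_{\theta=\theta_0}$. Then $\Sigma=\nu(ss')$ is finite, and every estimator with deficit $o_P(1)$ satisfies*

$$
\sqrt T(\hat\theta_T-\theta_0)=-H^{-1}\sqrt T A_Ts+o_P(1)\ \xrightarrow{d}\ N(0,H^{-1}\Sigma H^{-1}).
$$

The proof is in Appendix A.2.3.

In both theorems, conditions (i)–(iii) correspond to those of GRW. They impose smoothness on $g_t$ and use it for the loglikelihood. We impose it on the block likelihoods, to which it passes whenever limits and derivatives may be taken under the integral (1) and, for Theorem 3, $q_\theta$ is positive on $\mathcal N$.

The two conditions (iv) secure the uniform convergence required in GRW's Lemmas 1(iv) and 2(v). Neither can be deleted, and A3(a) cannot be deleted from Theorem 1; see Appendix A.3. We assume nothing about the mean or the variance of the score.

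These conditions do not force a compact state space. Take a stable Gaussian vector autoregression with non-singular innovation covariance, smoothly parametrized by a compact set. Then $\log q_\theta$ is a quadratic polynomial in the data with coefficients smooth in $\theta$, so all the integrability and smoothness conditions hold.

**Remark.** No moment conditions are needed for patterns that occur a bounded number of times, such as those of the first block and of an incomplete last block. For them, almost sure finiteness of $\log q_\theta$ can replace A3(b), and the conditions (iv) can be omitted. Indeed, these blocks have finitely many possible laws. They therefore contribute $O_P(1)$ to $\ell^T(\theta)$, to its upper bound on $\Theta$, and to its derivatives on $\mathcal N$. Such terms vanish on division by $T$ or $\sqrt T$, and the proofs apply to the remaining blocks.

## 4 Large sample properties of the approximate estimator

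Let $\tilde q_{\theta,n}>0$ approximate the integral (1) using $n=n(T)$ nodes, and let the estimator $\tilde\theta_T$ maximize $\sum_k\log\tilde q_{\theta,n}(Z_k)$ over $\Theta$. Suppose that, for a measurable function $D_n$,

$$
\sup_{\theta\in\Theta}|\log\tilde q_{\theta,n}-\log q_\theta|\le D_n,\qquad\text{and put}\quad \varepsilon_n=\mu D_n. \tag{4}
$$

**Theorem 4.** *If the hypotheses of Theorem 2 hold and $\varepsilon_{n(T)}\to0$, then $\tilde\theta_T$ is consistent.*

**Theorem 5.** *If the hypotheses of Theorem 3 hold and $T\varepsilon_{n(T)}\to0$, then $\tilde\theta_T$ has the expansion and the limit distribution given there.*

Both are proved in Appendix A.2.4.

GRW's proofs of these two theorems use a lower bound $q_\theta\ge\delta>0$ and a uniform block error $|\tilde q_{\theta,n}-q_\theta|\le Cn^{-r}$; see their inequality (22). In that case (4) holds with $D_n=2Cn^{-r}/\delta$ as soon as $Cn^{-r}\le\delta/2$. So any $n(T)\to\infty$ gives consistency, and $Tn^{-r}\to0$ gives asymptotic normality.

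For the latter, GRW require $T^3n^{-r}\to0$ together with error bounds for two derivatives. Condition (4) involves no derivatives, and in general needs no lower bound on the density. When derivative bounds are available, fewer nodes can suffice, as Griebel et al. (2019, Theorem 8) show for independent data.

## A Appendix

### A.1 Asymptotics for block averages

Throughout this subsection, A1, A2 and A3(a) are in force.

**Lemma 1.** *Let $K\subset\mathbb R^p$ be compact. Let $h_\theta(z)$ be real-valued, measurable in $z$, and continuous in $\theta\in K$ for $\mu$-almost every $z$. Suppose that $\|h\|=\sup_{\theta\in K}|h_\theta|$ is $\mu$-integrable. Then $\nu h_\theta$ is continuous in $\theta$, and*

$$
\mathbb E\sup_{\theta\in K}|A_Th_\theta-\nu h_\theta|\to0 .
$$

Taking $K$ to be a point covers a single integrable function.

*Proof.* Continuity follows from dominated convergence. The expression $A_Th-\nu h$ is linear in $h$, and by (3),

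$$
\mathbb E\|A_Th-\nu h\|\le2\mu\|h\|\qquad\text{for all }T .
$$

It therefore suffices to treat a set of functions that is dense for the norm $\mu\|\cdot\|$.

The functions $z\mapsto h(z)\in C(K)$ with finitely many values form such a set. To see this, take a dense sequence $\psi_1=0,\psi_2,\dots$ in $C(K)$, and replace $h(z)$ by the first nearest point among $\psi_1,\dots,\psi_m$. The error is at most $\|h(z)\|$ and tends to zero, so its integral tends to zero. By linearity, we may now assume that $h$ is the indicator of a set $F$ of blocks with a single pattern $c$.

We have $\mathbb EA_Th=\alpha_{c,T}Q_c(F)\to\nu h$, so it remains to bound the variance. If $c$ is the pattern of a first block, then $0\le A_Th\le1/T$. Otherwise, let $Y_t$ indicate that the process, read from date $t$ according to the pattern $c$, falls in $F$. By A2, $\{Y_t\}$ is stationary and its autocovariances $\gamma_j$ tend to zero. Since $TA_Th$ is the sum of $Y_t$ over a nonrandom subset of $\{1,\dots,T\}$,

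$$
\operatorname{Var}(A_Th)\le\frac2T\sum_{j=0}^{T-1}|\gamma_j|\to0. \qquad\square
$$

Let $\Pi$ denote conditional expectation given the pattern and the initial state of a block:

$$
\Pi h(c,u)=\int h(c,u,v)\,q_{\theta_0}(c,u,v)\,dv .
$$

It preserves $\mu$-integrals and is an orthogonal projection in $L^2(\mu)$. By the Markov property,

$$
\mathbb E[h(Z_k)\mid Z_1,\dots,Z_{k-1}]=\Pi h(c_k,U_k).
$$

Thus the $h(Z_k)$ are martingale differences whenever $\Pi h=0$.

**Lemma 2.** *If $h$ is vector-valued with $\mu|h|^2<\infty$ and $\Pi h=0$, then $\sqrt TA_Th\xrightarrow{d}N(0,\nu(hh'))$.*

*Proof.* By Lévy's continuity theorem, and after taking linear combinations of coordinates, it suffices to show for real-valued $h$ that

$$
\mathbb E\exp\big(i\sqrt TA_Th\big)\to\exp\big(-\tfrac12\nu h^2\big). \tag{5}
$$

First let $|h|\le b$. The product $R_T=\prod_k\big(1+ih(Z_k)/\sqrt T\big)$ has mean one by successive conditioning, and $|R_T|\le e^{b^2/2}$. From $e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3))$ we get

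$$
\exp\big(i\sqrt TA_Th\big)=R_T\exp\big(-\tfrac12A_Th^2+O(b^3T^{-1/2})\big).
$$

The last factor is bounded, and by Lemma 1 it tends in probability to $\exp(-\frac12\nu h^2)$. Taking expectations gives (5).

For general $h$, the functions $h_b=(I-\Pi)(h1_{\{|h|\le b\}})$ are bounded, satisfy $\Pi h_b=0$, and tend to $h$ in $L^2(\mu)$ as $b\to\infty$. Martingale differences are orthogonal, so by (3),

$$
\sup_T\mathbb E\big|\sqrt TA_T(h-h_b)\big|^2\le\mu\big((h-h_b)^2\big)\to0 .
$$

Since $|e^{ix}-e^{iy}|\le|x-y|$ and $\nu h_b^2\to\nu h^2$, relation (5) passes from $h_b$ to $h$. $\square$

### A.2 Proofs of the theorems

#### A.2.1 Proof of Theorem 1

Apply Lemma 1 to the single function $\log q_\theta$ and use (2). $\square$

#### A.2.2 Proof of Theorem 2

Fix $\epsilon>0$ such that the compact set $K=\{\theta\in\Theta:|\theta-\theta_0|\ge\epsilon\}$ is nonempty. By (iii) and (iv), Lemma 1 applies to $h^m_\theta=\max(\log q_\theta,-m)$.

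As $m\to\infty$, the continuous functions $\nu h^m_\theta$ decrease to $\ell(\theta)$, which is less than $\ell(\theta_0)$ on $K$. The relatively open sets $\{\theta\in K:\nu h_\theta^m<\ell(\theta_0)\}$ therefore increase to $K$, and by compactness one of them equals $K$. For that $m$,

$$
\sup_{\theta\in K}\frac1T\ell^T(\theta)\le\sup_{\theta\in K}A_Th^m_\theta\ \xrightarrow{P}\ \max_{\theta\in K}\nu h^m_\theta<\ell(\theta_0).
$$

On the other hand, the bound on the deficit and Theorem 1 give $T^{-1}\ell^T(\hat\theta_T)\ge\ell(\theta_0)-o_P(1)$. Hence $\Pr(\hat\theta_T\in K)\to0$. $\square$

#### A.2.3 Proof of Theorem 3

**Step 1: The score.** For $\theta_0+x\in\mathcal N$, put $\lambda_x=\log(q_{\theta_0+x}/q_{\theta_0})$. Taylor's formula gives

$$
|\lambda_x-x's|\le\tfrac12M|x|^2,
$$

so $s$ is $\mu$-integrable by A3(b) and (iv). Because $q_{\theta_0+x}(c,u,\cdot)$ is a probability density, $\Pi e^{\lambda_x}\le1$. Therefore, $\mu$-almost everywhere,

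$$
0\le\Pi\big(e^{\lambda_x}-1-\lambda_x\big)\le-\Pi\lambda_x\le-x'\Pi s+\tfrac12|x|^2\,\Pi M. \tag{6}
$$

Take $x=\pm e_j/m$, where $e_j$ is the $j$-th unit vector. Then (6) gives $|\Pi s_j|\le\Pi M/(2m)$ for all large integers $m$, so $\Pi s=0$.

Now take $x=e_j/m$, multiply (6) by $2m^2$ and integrate. Since $2m^2(e^{\lambda_x}-1-\lambda_x)\to s_j^2$, Fatou's lemma gives $\mu s_j^2\le\mu M<\infty$. By Lemma 2,

$$
\Delta_T=\sqrt TA_Ts\xrightarrow{d}N(0,\Sigma).
$$

**Step 2: The quadratic expansion.** On $\mathcal N$, the gradient of $\log q_\theta$ is bounded by $|s|+M|\theta-\theta_0|$ and its Hessian by $M$. Dominated convergence thus gives $H=\nu(\nabla_{\theta\theta}\log q_{\theta_0})$. Since $\theta_0$ is an interior maximizer of $\ell$ and $H$ is non-singular, $J=-H$ is positive definite.

By Lemma 1, applied entry by entry, $T^{-1}\nabla_{\theta\theta}\ell^T$ converges in probability, uniformly on $\mathcal N$, to a continuous function whose value at $\theta_0$ is $-J$. So for any random sequence $x_T=o_P(\sqrt T)$, Taylor's formula gives, with probability tending to one,

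$$
\ell^T\big(\theta_0+x_T/\sqrt T\big)-\ell^T(\theta_0)=x_T'\Delta_T-\tfrac12x_T'Jx_T+o_P(1)|x_T|^2. \tag{7}
$$

**Step 3: Completing the square.** Apply (7) to $x_T=\sqrt T(\hat\theta_T-\theta_0)$, which is permitted by Theorem 2, and to $y_T=J^{-1}\Delta_T=O_P(1)$. Subtract the two expansions. As the deficit is $o_P(1)$,

$$
\tfrac12(x_T-y_T)'J(x_T-y_T)\le o_P(1)\big(1+|x_T|^2+|y_T|^2\big)\le o_P(1)\big(1+|x_T-y_T|^2\big).
$$

Because $J$ is positive definite, this forces $x_T-y_T=o_P(1)$. The limit distribution follows from Step 1. $\square$

#### A.2.4 Proof of Theorems 4 and 5

By (4), the exact and approximate loglikelihoods differ by at most $TA_TD_n$, uniformly on $\Theta$. The deficit of $\tilde\theta_T$ is therefore at most $2TA_TD_n$, whose mean is at most $2T\varepsilon_n$ by (3). By Markov's inequality, the deficit is $o_P(T)$ if $\varepsilon_n\to0$, and $o_P(1)$ if $T\varepsilon_n\to0$. Apply Theorems 2 and 3. $\square$

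### A.3 Counterexamples to the literal statements

The proofs above do not depend on this subsection. In each example the $W_t$ are independent and identically distributed, so A2 holds.

**Example 1 (Theorem 1 without limiting frequencies).** Let $W_t\sim N(\theta,1)$. Observe every odd date, and observe an even date $t$ exactly when $\lfloor\log_2t\rfloor$ is even. Then A1 and A3(b) hold. If $N_T$ is the number of observations, $N_T/T$ tends to $5/6$ along $T=2^{2j+1}$ and to $2/3$ along $T=2^{2j}$. Since $\ell^T(\theta_0)/N_T\to-\frac12\log(2\pi e)\neq0$ in probability, $\ell^T(\theta_0)/T$ has no limit in probability.

The other two examples are fully observed and share one construction. Fix a smooth probability density $\varphi$ supported in $[-1,1]$ with $\max\varphi=\varphi(0)=1$, and a number $a>0$. On $(0,1)$, let $f_0=1$ and, for $0<|\theta|\le\frac12$,

$$
f_\theta(w)=1-\theta^2+\frac{\theta^2}{\beta}\,\varphi\Big(\frac{w-\theta^4}{\beta}\Big),\qquad\beta=\theta^4\exp(-|\theta|^{-a}).
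$$

The spike lies inside $(0,2\theta^4)$. Hence $f_\theta(w)=1-\theta^2$ whenever $2\theta^4\le w$, and $f_\theta(w)$ is smooth in $\theta$ for each $w$.

Each $f_\theta$ is a bounded density with $f_\theta\ge3/4$, so A1–A3 hold. Different values of $|\theta|$ give different densities, so by Jensen's inequality $\theta_0$ is the only maximizer of $\ell$ in both examples below.

The sample minimum $W_{(1)}$ is of exact order $1/T$ in probability. Using $f_\theta(\theta^4)\ge\exp(|\theta|^{-a})$ and $\log f_\theta\ge-2\theta^2$, we obtain, with probability tending to one,

$$
\sup_\Theta\ell^T\ge\ell^T\big(W_{(1)}^{1/4}\big)\ge W_{(1)}^{-a/4}-2TW_{(1)}^{1/2}. \tag{8}
$$

**Example 2 (Theorem 2 without (iv)).** Take $a=5$, $\Theta=[0,\frac12]$ and $\theta_0=\frac12$. All hypotheses of GRW's Theorem 2 hold. By (8), $T^{-1}\sup_\Theta\ell^T\to\infty$ in probability. On each interval $[\epsilon,\frac12]$, however, $T^{-1}\ell^T$ is bounded above by a constant. Thus every maximum likelihood estimator converges in probability to $0\ne\theta_0$.

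**Example 3 (Theorem 3 without (iv)).** Take $a=3$, $\theta_0=0$ and $\Theta=[-\eta,\eta]$ with $0<\eta\le\frac12$. If $f_\theta(w)>1$, then $|\theta|>(w/2)^{1/4}$. It follows that $\sup_\theta\log^+f_\theta(w)\le Cw^{-3/4}$, so our Theorem 2 applies and the estimator is consistent. Moreover, for $\theta\neq0$,

$$
\ell(\theta)=\log(1-\theta^2)+\beta\int_{-1}^1\log\Big(1+\frac{\theta^2\varphi(y)}{\beta(1-\theta^2)}\Big)dy .
$$

As $\theta\to0$, the integral and its first two derivatives grow at most polynomially in $1/|\theta|$, while $\beta$ and its derivatives vanish faster than every power of $\theta$. Thus $\ell$ is twice continuously differentiable with $\ell''(0)=-2$. For small $\eta$ we have $\ell''<0$ on $\Theta$, and all hypotheses of GRW's Theorem 3 hold.

The right side of (8) is positive with probability tending to one, whereas $\ell^T(\theta)\le0$ whenever $2\theta^4\le W_{(1)}$. With probability tending to one, every maximizer therefore satisfies $|\hat\theta_T|>(W_{(1)}/2)^{1/4}$. Hence $\sqrt T|\hat\theta_T-\theta_0|\to\infty$ in probability.
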